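\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[mathscr]{euscript}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{B.\arabic{applemma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rlev}{\rho^{\mathrm{lev}}_{n,K}}
\newcommand{\rdim}{\rho^{\mathrm{dim}}_{n,K}}
\newcommand{\runk}{\rho^{\mathrm{unk}}_{n,K}}

\title{A Sharp Dimension Threshold for Testing\\ Equality in Distribution of Unknown Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LVC} test whether two regression functions have the same distribution by estimating a squared Gaussian maximum mean discrepancy $\Psi$. With $K$ covariate strata, their conditions for detecting $\Psi$ of order $1/n$ cover $K=o(\sqrt n)$. We determine how large $K$ can be for any test, when outcomes lie in $[0,1]$ and the kernel has unit bandwidth. Consider a 1:1 randomized trial with known covariate law, whose regression functions lie in a given linear space with leverage at most $K$. In the worst case over such models, the rate $1/n$ is attainable if and only if $\limsup K/n<1/2$. At $K=n/2$ the rate is $n^{-1}(\log n/\log\log n)^{1/4}$, and at $K=n(\log n)^b$ with $b>0$ it is $n^{-1/(1+b)+o(1)}$. If only the dimension is bounded by $K$, the threshold falls to $\sqrt n\exp\{(2^{-1/2}+o(1))\sqrt{\log n\log\log n}\}$. For $K$ strata with unknown probabilities, under positivity, it falls to $\sqrt n\log n$. In each case we give an explicit test and a matching lower bound.
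\end{abstract}
{\small\textbf{Keywords:} equality in distribution, maximum mean discrepancy, minimax testing, moment matching, phase transition.}

\section{Introduction}

A test about an unknown function usually starts from an estimate of that function, and its guarantees depend on the accuracy of the estimate. When the hypothesis concerns only the distribution of the values of the function, this may ask too much. One could hope to learn that distribution without learning which covariate produces which value. We measure how far this hope can be realized.

Suppose we observe $n$ independent copies of $O=(W,A,Y)\sim P$, with covariate $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Put $\mu_a(w)\triangleq E_P(Y\mid A=a,W=w)$. Example~2 of \citet{LVC} is the hypothesis
\[
\mathscr H_0:\ \mu_1(W)\stackrel d=\mu_0(W).
\]
Those authors measure departures from $\mathscr H_0$ by the squared maximum mean discrepancy \citep{Gretton},
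\[
\Psi(P)\triangleq\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}E\,e^{-[\mu_a(W)-\mu_{a'}(W')]^2},
\]
where $W'$ is an independent copy of $W$. Their second-order $U$-statistic has power against contiguous alternatives with $\Psi$ of order $1/n$. We call this the parametric rate. The sufficient conditions in their Lemma~1 require regression estimates with squared $L^2$ error $o_P(n^{-1/2})$.

To see how far that requirement can be relaxed, we study models with $K$ regression parameters per arm. Three examples will serve as guides.
\begin{enumerate}
\item[]\hspace{-.2in}\textbf{Example 1:} Equally likely strata. The covariate is uniform on $\{1,\dots,K\}$, as when units are drawn with replacement from a finite population. The best worst-case squared error for $\mu_a$ has order $\min(1,K/n)$, so the requirement above reads $K=o(\sqrt n)$.
\item[]\hspace{-.2in}\textbf{Example 2:} Trigonometric regression. The covariate is uniform on a torus. Each $\mu_a$ has its frequencies in a given symmetric set of size $K$ that contains zero.
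\item[]\hspace{-.2in}\textbf{Example 3:} Unequal strata. The covariate takes $K$ values with arbitrary probabilities $p_w$, which may be known or unknown.
\end{enumerate}

The following table shows where the parametric rate ends. Its last two rows concern 1:1 randomized trials and give the worst case over linear models.
\begin{center}
\begin{tabular}{ll}
\hline
Setting & Threshold for $K$\\ \hline\hline
$K$ strata, covariate law unknown & of order $\sqrt n\log n$\\
Covariate law known, dimension $\le K$ & $\sqrt n\exp\{(2^{-1/2}+o(1))\sqrt{\log n\log\log n}\}$\\
Covariate law known, leverage $\le K$ & $n/2$\\ \hline
\end{tabular}
\end{center}
By the first two rows, the exponent in $K=o(\sqrt n)$ cannot be improved in general. The third row is our main result. In Example~1, an average of $1.01$ observations per stratum and arm gives the parametric rate, although more than a third of the stratum--arm pairs are typically unobserved. An average of exactly one does not.

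Several lines of work are close to ours. \citet{LC} developed one-step estimation of Hilbert-valued parameters, again under rate conditions on nuisance estimates. Higher-order corrections weaken such conditions \citep{Robins}. In Gaussian shift models they give root-$n$ estimation of sufficiently smooth functionals in dimension $n^a$ with $a<1$ \citep{KZ}. Our threshold lies at dimension proportional to $n$, and the statistic that reaches it has unbounded order.

For a discrete covariate, \citet{Zeng} proved a lower bound of order $1/n+K^2/(n\log n)^2$ for the mean squared error of the average treatment effect. Their bound relies on an unknown propensity score. The bound behind our first row has the same order and adapts their method. However, it holds in a randomized trial, where the average effect is easy to estimate, and it applies to testing an exact null.

With binary outcomes, Example~1 resembles a binomial mixture. Estimation of the mixing law in Wasserstein distance was studied by \citet{Tian} and \citet{Vinayak}, testing in that distance by \citet{Kania}, and estimation of a smooth mixing density by \citet{LK}. In those problems the parametric rate is out of reach with a bounded number of trials per unit. We know of no earlier result giving either of the last two rows, or the rates at and beyond these thresholds.

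We use a number of established ideas. Estimating an exponential by a product over a Poisson sample is a standard Monte Carlo device \citep{Beskos}. Unbiased series that must be truncated beyond a critical ratio appear in species estimation \citep{GT,OSW}, and a comparable balance between smoothing and noise appears in deconvolution \citep{BC}. Our lower bounds use random signs \citep{Ingster}, and we draw throughout on moment matching and polynomial approximation \citep{LNS,Jiao,WY}.

Section~\ref{sec:rates} states the minimax rates. Section~\ref{sec:tests} constructs the tests for a known covariate law, and Section~\ref{sec:lower} constructs the alternatives that no test can detect. We return to the examples in Section~\ref{sec:ill} and conclude in Section~\ref{sec:concl}. Appendix~A collects facts about Poisson sampling, and Appendix~B contains the proofs.

\section{Minimax rates}\label{sec:rates}

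\subsection{Definitions}

Fix $\alpha\in(0,1/2)$. The separation rate $\rho_n(\mathscr M)$ of a model $\mathscr M$ is the infimum of the $r>0$ for which some possibly randomized test has error probability at most $\alpha$ at every $P\in\mathscr M$ with $\Psi(P)=0$ or $\Psi(P)\ge r$. Since $\Psi\le2$, we have $\rho_n\le2$.

Let $P_W$ be any probability law. Let $\mathcal F$ be a finite-dimensional subspace of $L^2(P_W)$ with orthonormal basis $b_1\equiv1,b_2,\dots$. The \emph{linear model} $\mathscr M(P_W,\mathcal F)$ consists of all $P$ under which $W\sim P_W$, $A$ is a fair coin independent of $W$, $Y\in[0,1]$, and $\mu_0,\mu_1\in\mathcal F$. Tests may depend on $P_W$ and $\mathcal F$. The \emph{leverage} is $\kappa(w)\triangleq\sum_l b_l(w)^2$, and $E\kappa(W)=\dim\mathcal F$. Set
\[
\rlev\triangleq\sup\{\rho_n(\mathscr M(P_W,\mathcal F)):\kappa\le K\},\qquad
\rdim\triangleq\sup\{\rho_n(\mathscr M(P_W,\mathcal F)):\dim\mathcal F\le K\}.
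\]
Finally, fix $\delta\in(0,1/2]$. Let $\runk$ be the separation rate of the model of all $P$ with $W\in\{1,\dots,K\}$, $Y\in[0,1]$ and $\delta\le P(A=1\mid W)\le1-\delta$.

Throughout, $n$ is large, $K=K_n$, and $\ell_n\triangleq\log n/\log\log n$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend at most on $\alpha$ and $\delta$.

\subsection{Known covariate law}

\begin{theorem}[Sharp threshold under bounded leverage]\label{thm:lev}
The following statements hold for $\rho=\rlev$. They also hold when $\rho$ is the separation rate of the linear model with $K$ equally likely strata, even if $Y$ is restricted to be binary.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over $1\le K\le n/2$, with $n/0=\infty$,
\[
\rho\asymp\frac1n\min\Big\{\frac n{n-2K},\ \ell_n\Big\}^{1/4}.
\]
\item If $2K/n\to c\in(1,\infty)$, then $n\rho=c^{(1+o(1))\ell_n}$.
\item If $K=n(\log n)^{b+o(1)}$ for a fixed $b>0$, then $\rho=n^{-1/(1+b)+o(1)}$.
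\item $\rho\to0$ if and only if $\limsup\log K/\log n\le1$.
\end{enumerate}
\end{theorem}

As $\rlev$ is nondecreasing in $K$, part (i) shows that $\rlev=O(1/n)$ exactly when $\limsup K/n<1/2$. Much less is possible if we bound only the mean of the leverage.

\begin{theorem}[Rate under bounded dimension]\label{thm:dim}
If $K\to\infty$ and $K\le n$, then
\[
\rdim\asymp\frac1n+\frac{K^2}{n^2}\exp\Big\{-(2+o(1))\sqrt{\log K\log\log K}\Big\}.
\]
\end{theorem}

\subsection{Unknown covariate law}

\begin{theorem}[Rate for unknown stratum probabilities]\label{thm:unk}
Uniformly over $K\ge1$,
\[
\runk\asymp\min\Big\{1,\ \frac1n+\frac{K^2}{(n\log n)^2}\Big\}.
\]
The lower bound holds even if $Y$ is binary and $A$ is known to be a fair coin independent of $W$.
\end{theorem}

\section{Proposed tests}\label{sec:tests}

\subsection{A product estimator}

Write $Z\triangleq(A,W)$, $X\triangleq2Y-1$ and $\theta(z)\triangleq E(X\mid Z=z)\in[-1,1]$. Let $\gamma$ be the law with density $\pi^{-1/2}e^{-\omega^2}$, and let $\|\cdot\|$ be the norm of complex $L^2(\gamma)$. Because $\int e^{\ii\omega x}d\gamma(\omega)=e^{-x^2/4}$,
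\[
\Psi(P)=\|\xi\|^2,\qquad\text{where}\quad \xi(\omega)\triangleq Ee^{\ii\omega\theta(1,W)}-Ee^{\ii\omega\theta(0,W)}.
\]
We often use the bound $\|\omega^j\|^2\le j!$.

Now fix a linear model. The law $P_Z$ of $Z$ is known, and $\xi(\omega)=\int s\,e^{\ii\omega\theta}dP_Z$ with $s(a,w)\triangleq2(2a-1)$. The kernel
\[
\Pi(z,z')\triangleq2\cdot1\{a=a'\}\sum_lb_l(w)b_l(w')
\]
defines an orthogonal projection in $L^2(P_Z)$, and $E[X\Pi(z,Z)]=\theta(z)$.

We work with a Poisson sample $O_1,\dots,O_N$ of mean size $m$. Appendix~A transfers the results to a fixed sample size, using $m=n_\pm\triangleq n\pm n^{2/3}$. Define
\[
t(z)\triangleq\frac m{\Pi(z,z)}=\frac m{2\kappa(w)},\qquad
G_z(\omega)\triangleq\prod_{i=1}^N\Big\{1+\frac{\ii\omega}mX_i\Pi(z,Z_i)\Big\}.
\]
For strata, $t(z)$ is the expected number of observations in the \emph{cell} $z=(a,w)$. The product $G_z(\omega)$ is unbiased for $e^{\ii\omega\theta(z)}$. In Fourier form, the statistic of \citet{LVC} averages corrections to a pilot estimate that are linear in $\omega$. Here linear factors are multiplied together, and there is no pilot.

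Let $G_{z,J}$ consist of the terms of $G_z$ of degree at most $J$ in $\omega$, with $G_{z,\infty}=G_z$. Given degrees $J(z)$, set
\[
\hat\xi\triangleq\int s(z)G_{z,J(z)}\,dP_Z(z).
\]
Define $V(0,t)\triangleq0$ and
\[
V(J,t)\triangleq e^{5\sqrt J}\max(1,t^{1-J})\quad(1\le J<\infty),\qquad
V(\infty,t)\triangleq t\int(e^{\omega^2/t}-1)\,d\gamma(\omega).
\]

\begin{lemma}[Risk of the product estimator]\label{lem:est}
In any linear model, if $J(\cdot)$ is measurable and $V(J(z),t(z))/t(z)$ is bounded, then
\[
E\|\hat\xi-\xi\|^2\le4\Big[\int\frac{dP_Z(z)}{\sqrt{(J(z)+1)!}}\Big]^2+\frac4m\int V(J(z),t(z))\,dP_Z(z).
\]
\end{lemma}

The threshold is visible here: $V(\infty,t)$ is finite exactly when $t>1$. It then equals $t\{(1-1/t)^{-1/2}-1\}$, which is at most one for $t\ge2$.

\subsection{An unbiased statistic near the threshold}

When $t$ is close to one, a test based on $\|\hat\xi\|$ pays for the whole variance of $\hat\xi$. We do better by estimating $\psi_\Omega\triangleq\int_{|\omega|\le\Omega}|\xi|^2d\gamma$ without bias. Let $\hat\psi\triangleq\int_{|\omega|\le\Omega}U\,d\gamma$, where
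\[
U(\omega)\triangleq\iint s(z)s(z')\prod_{i=1}^N\Big[1+\frac{\ii\omega}mX_i\{\Pi(z,Z_i)-\Pi(z',Z_i)\}\Big]dP_Z(z)\,dP_Z(z').
\]
Exchanging $z$ and $z'$ shows that $U$ is real.

\begin{lemma}[Properties of the unbiased statistic]\label{lem:U}
(a) Suppose $\kappa\le K$, and put $t=m/(2K)$ and $H^2=\iint_{[-\Omega,\Omega]^2}e^{2|\omega\omega'|/t}d\gamma(\omega)d\gamma(\omega')$. If $e^{2\Omega^2/t}\le K$, then
\[
E\hat\psi=\psi_\Omega\qquad\text{and}\qquad\Var\hat\psi\lesssim H\psi_\Omega/K+H^2/K^2.
\]
(b) If $\Omega^2=8(J+1)$ for an integer $J\ge0$, then $\sqrt{\Psi(P)}\le2\sqrt{\psi_\Omega}+6/\sqrt{(J+1)!}$.
\end{lemma}

\section{Undetectable alternatives}\label{sec:lower}

For a finitely supported signed measure $\Delta$, let $\|\Delta\|_1$ be the sum of its absolute masses, and put $\hat\Delta(\omega)\triangleq\int e^{\ii\omega x}d\Delta(x)$. For a power series $f=\sum_jf_j\omega^j$, put
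\[
|f|_t^2\triangleq\sum_jt^jj!\,|f_j|^2.
\]
Suppose that the distribution of the cell means in one arm is changed by $\Delta$. Then $\|\hat\Delta\|^2$ measures the effect on $\Psi$, whereas $|\hat\Delta|_t^2$ controls the information in a cell of expected size $t$. We look for changes that make the first quantity large relative to the second.

There is one complication. Cell means drawn independently in the two arms do not satisfy $\mathscr H_0$, and their sampling fluctuations can exceed the effect that we wish to hide. The next lemma is proved with random permutations, so that the null holds exactly.

\begin{lemma}[General lower bound]\label{lem:lower}
Consider the linear model with $k$ strata of probability $q$, and one further stratum if $kq<1$. Suppose $t\triangleq n_+q/2\le2$ and $1\le J\le k^{1/5}$. Let $\mathcal V$ be a real space of dimension $d\ge1$ of signed measures with total mass zero, all supported on the same $J+1$ points of $[-1,1]$. Suppose that
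\begin{equation}\label{eq:V}
|\hat\Delta|_t^2\le\lambda\|\hat\Delta\|^2\quad\text{and}\quad\|\Delta\|_1^2\le B\|\hat\Delta\|^2\qquad\text{for all }\Delta\in\mathcal V,
\end{equation}
and that $r_0\triangleq\min\{\sqrt d/(k\lambda),\,1/(BJ^4)\}\ge k^{-3/2}$. If $n$ and $k$ exceed a constant depending on $\alpha$, then $\rho_n\gtrsim(kq)^2r_0$, even for binary $Y$.
\end{lemma}

\begin{lemma}[Two families of perturbations]\label{lem:fam}
A space $\mathcal V$ of such measures satisfying \eqref{eq:V} exists in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item For $t\le2$ and $J\ge1$, with $d=1$, $\lambda=C\sqrt J\,t^J$ and $B=C(eJ)^J$.
\item For $n$ large, $J=\lceil\ell_n\rceil$, an integer $D\in[256,\ell_n/2]$ and $t\le1+2/D$, with $d=\lfloor\sqrt D/16\rfloor$, $\lambda=C$ and $B=n^{2/3}$.
\end{enumerate}
\end{lemma}

Family (a) is a finite difference of order $J$, and we use it when $t<1$. Family (b) imitates point masses at imaginary locations. It supplies about $\sqrt D$ directions near $t=1$, and the factor $\sqrt d$ in Lemma~\ref{lem:lower} then gives the exponent $1/4$ in Theorem~\ref{thm:lev}.

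\section{Illustrations}\label{sec:ill}

We assume 1:1 randomization in this section.

\medskip\noindent\textbf{Example 1} (Continued). Here $\kappa\equiv K$. By Theorem~\ref{thm:lev}, this model is least favorable among those with leverage at most $K$, to the precision stated there. The estimator is simple to compute, since $G_z$ is the product of $1+\ii\omega X_i/t$ over the observations in cell $z$.

\medskip\noindent\textbf{Example 2} (Continued). Again $\kappa\equiv K$. The parametric rate is therefore attainable whenever $\limsup K/n<1/2$, whatever the frequencies and the dimension of the torus. Our lower bounds do not apply to this particular model.

\medskip\noindent\textbf{Example 3} (Continued). For known probabilities, $\kappa(w)=1/p_w$. The parametric rate holds if $\liminf\min_wnp_w/2>1$. The lower bound of Theorem~\ref{thm:dim} comes from one large stratum together with $K-1$ rare ones. For unknown probabilities, Theorem~\ref{thm:unk} gives the parametric rate exactly when $K=O(\sqrt n\log n)$.

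\section{Concluding remarks}\label{sec:concl}

For strata with unrestricted probabilities, the range $K=o(\sqrt n)$ can be enlarged only by a factor $n^{o(1)}$. With a known design of bounded leverage, it extends to any fixed fraction of $n$ below one half. Three questions remain.
\begin{enumerate}
\item The constant $1/2$ reflects the range of $Y$, the equal allocation and the bandwidth. For the kernel $e^{-(x-y)^2/\sigma^2}$, the analogue of $V(\infty,t)$ is finite when $t>\sigma^{-2}$. This suggests the threshold $\sigma^2n/2$, but our proofs are written for $\sigma=1$.
\item Our cutoffs come from moment inequalities and are conservative. A null limit law for $\hat\psi$ when $K/n$ has a positive limit would allow exact calibration.
\item When the covariate law is unknown, our upper bound covers only strata. We do not know whether it extends to all linear spaces of dimension $K$.
\end{enumerate}

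\section*{Appendix A: Poisson sampling}

A Poisson sample of mean $m$ consists of $N\sim\mathrm{Poisson}(m)$ independent draws from $P$. Its restrictions to disjoint cells are independent. Conditioning on $N$ shows that, for integrable complex $f$,
\begin{equation}\label{eq:prod}
E\prod_{i=1}^N\{1+f(O_i)\}=\exp\{m\,E_Pf(O)\}.
\end{equation}

\emph{Upper bounds.} If $m=n_-$, then $N\le n$ with probability tending to one. A test for that Poisson sample with errors at most $\alpha/2$ thus gives a test for $n$ observations with errors at most $\alpha$. In particular, if $E\|\hat\xi-\xi\|^2\le v$ throughout a model, then $\rho_n\le8v/\alpha$. To see this, reject when $\|\hat\xi\|^2>2v/\alpha$ and apply Markov's inequality.

\emph{Lower bounds.} A test for $n$ observations can be applied to the first $n$ points of a Poisson sample. Its errors increase by $o(1)$, uniformly over $m\ge n_+$. Suppose we have two priors on pairs $(P,m)$ with $m\ge n_+$. Suppose that $\Psi=0$ under the first, and that $\Psi\ge r$ with probability $1-o(1)$ under the second. If the two marginal laws of the sample have total variation distance $\TV\le1/2-\alpha$, then the two average errors of any test sum to at least $1/2+\alpha>2\alpha$. Hence $\rho_n\ge r$ for large $n$.

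Finally, every model considered here satisfies
\begin{equation}\label{eq:par}
\rho_n\gtrsim1/n.
\end{equation}
Indeed, take $Y$ binary and $\theta(0,\cdot)\equiv0$, and compare $\theta(1,\cdot)\equiv0$ with $\theta(1,\cdot)\equiv c/\sqrt n$ for small $c$. The $\chi^2$ divergence between the samples is at most $e^{c^2}-1$, and the second law has $\Psi=2(1-e^{-c^2/(4n)})$.

\section*{Appendix B: Proofs}

\subsection*{Proofs for Section~\ref{sec:tests}}

Put $\Sigma(z,z')\triangleq E[X^2\Pi(z,Z)\Pi(z',Z)]$ and $\varpi(z)\triangleq\Pi(z,z)$. Powers of $\Sigma$ are pointwise, and $\|\cdot\|_2$ is the norm of $L^2(P_Z)$. Let $T_J$ be the Taylor polynomial of the exponential of degree $J$, with $T_\infty=\exp$ and $T_J=0$ for $J<0$.

\begin{applemma}\label{lem:Sigma}
For $j\ge1$ and complex functions $f$ and $g$,
\[
\Big|\iint\Sigma(z,z')^jf(z)g(z')\,dP_Z(z)\,dP_Z(z')\Big|\le\|\varpi^{(j-1)/2}f\|_2\,\|\varpi^{(j-1)/2}g\|_2.
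\]
If $\kappa\le K$, then also $\iint\Sigma^{2j}\,dP_Z\,dP_Z\le(2K)^{2j-1}$.
\end{applemma}

\begin{proof}
The function $\Sigma$ is the kernel of the operator $\Pi v\Pi$, where $v$ is multiplication by $E(X^2\mid Z)\in[0,1]$. This operator has norm at most one, which proves the case $j=1$. Since $\|\Pi(z,\cdot)\|_2^2=\varpi(z)$, we also have
\[
\Sigma(z,z')^2\le\varpi(z)\varpi(z'),\qquad\int\Sigma(z,z')^2dP_Z(z')\le\varpi(z).
\]
For $j\ge2$, the first inequality bounds the integrand by the product of $|\Sigma|\varpi(z)^{(j-2)/2}|f(z)|$ and $|\Sigma|\varpi(z')^{(j-2)/2}|g(z')|$. Apply the Cauchy--Schwarz inequality and then the second inequality. The last claim follows from the same two inequalities and $\varpi\le2K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By \eqref{eq:prod}, $EG_z(\omega)=e^{\ii\omega\theta(z)}$ and
\[
EG_z(\omega)\overline{G_{z'}(\omega')}=\exp\{\ii\omega\theta(z)-\ii\omega'\theta(z')+\omega\omega'\Sigma(z,z')/m\}.
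\]
Applying \eqref{eq:prod} to absolute values shows that we may compare coefficients in these identities. Thus $EG_{z,J}(\omega)=T_J(\ii\omega\theta(z))$. For real $x$, we have $|e^{\ii x}-T_J(\ii x)|\le|x|^{J+1}/(J+1)!$. So the bias of $G_{z,J}$ has norm at most $1/\sqrt{(J+1)!}$, which gives the first term of the bound.

Put $f_j(z)=s(z)T_{J(z)-j}(\ii\omega\theta(z))$. Truncating the second identity and using Lemma~\ref{lem:Sigma}, we obtain
\[
E|\hat\xi(\omega)-E\hat\xi(\omega)|^2=\sum_{j\ge1}\frac{\omega^{2j}}{j!\,m^j}\iint\Sigma^jf_j(z)\overline{f_j(z')}\,dP_Z\,dP_Z
\le\frac1m\int\sum_{j\ge1}\frac{\omega^{2j}}{j!}t^{1-j}|f_j|^2dP_Z.
\]
We now integrate the last sum against $\gamma$. Where $J(z)=\infty$, we have $|f_j|=2$, and the result is $4V(\infty,t)$. Where $J(z)=0$, the sum vanishes. Where $1\le J=J(z)<\infty$, we have $|f_j|\le2e^{|\omega|}1\{j\le J\}$. Take $\epsilon=1/(2\sqrt J)$ in the inequality $2|\omega|\le\epsilon\omega^2+1/\epsilon$. For $j\le J$ this gives
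\[
\frac1{j!}\int e^{2|\omega|}\omega^{2j}d\gamma\le e^{1/\epsilon}(1-\epsilon)^{-j-1/2}\le e^{4\sqrt J}.
\]
There are $J\le e^{\sqrt J}$ terms, so the result is at most $4V(J,t)$. The same computation bounds $E\|G_{z,J}-EG_{z,J}\|^2$ by $V(J,t(z))/t(z)$, so the boundedness assumption justifies our use of Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
(a) By \eqref{eq:prod}, $EU(\omega)=|\xi(\omega)|^2$. Put $f_1=\bar f_2=se^{\ii\omega\theta}$, $f_3=\bar f_4=se^{-\ii\omega'\theta}$ and $\Sigma_{ab}=\Sigma(z_a,z_b)$. Again by \eqref{eq:prod},
\[
EU(\omega)\overline{U(\omega')}=\int\prod_{l=1}^4f_l(z_l)\,\exp\Big\{\frac{\omega\omega'}m(\Sigma_{13}-\Sigma_{14}-\Sigma_{23}+\Sigma_{24})\Big\}dP_Z^4.
\]
Let $\eta=e^{|\omega\omega'|/t}\ge1$ and $B_\pm=\exp(\pm\omega\omega'\Sigma/m)-1$. Summing Lemma~\ref{lem:Sigma} over the exponential series shows that the kernels $B_\pm$ have operator norm at most $\eta/(2K)$ and Hilbert--Schmidt norm at most $\eta/\sqrt{2K}$.

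The exponential in the display is a product of four factors $1+B_\pm$, one for each edge of the cycle $1,3,2,4$. Expand this product over subsets of the edges, and recall that $|f_l|=2$.
\begin{itemize}
\item The empty subset gives $EU(\omega)\,EU(\omega')$.
\item A single edge leaves one isolated vertex in each of $\{1,2\}$ and $\{3,4\}$. It gives $O(|\xi(\omega)\xi(\omega')|\,\eta/K)$.
\item A subset of $j\in\{2,3\}$ edges is a union of paths. The operator norm bound gives $O(\eta^j/K^j)$.
\item The full cycle gives a trace. Using the Hilbert--Schmidt norm for two edges and the operator norm for the others, we get $O(\eta^4/K^3)$.
\end{itemize}
On $[-\Omega,\Omega]^2$ we have $\eta^2\le K$. The covariance of $U(\omega)$ and $U(\omega')$ there is thus $O(|\xi(\omega)\xi(\omega')|\eta/K+\eta^2/K^2)$. Integrate, and apply the Cauchy--Schwarz inequality to the first term.

(b) We use an elementary restricted-range inequality of the kind studied by \citet{MS}. Write $\xi=p+R$, where $p$ is the Taylor polynomial of degree $J$. Then $\|R\|\le2/\sqrt{(J+1)!}$. The orthonormal Hermite polynomials for $\gamma$ satisfy $\omega h_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$. Hence $\|\omega p\|\le\sqrt{2(J+1)}\,\|p\|$, and so $\|p1_{|\omega|>\Omega}\|\le\|p\|/2$. It follows that
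\[
\|\xi\|\le\sqrt{\psi_\Omega}+\tfrac12\|p\|+\|R\|\le\sqrt{\psi_\Omega}+\tfrac12\|\xi\|+\tfrac32\|R\|.\qedhere
\]
\end{proof}

\subsection*{Proofs for Section~\ref{sec:lower}}

Let $Q_x$ be the law of a cell containing a $\mathrm{Poisson}(t)$ number of independent signs $X_i$ with mean $x$. Its density with respect to $Q_0$ is $\mathcal L_x=\prod_i(1+xX_i)$. For a signed measure $\Delta$, put $Q_\Delta=\int Q_x\,d\Delta$ and $\mathcal L_\Delta=\int\mathcal L_x\,d\Delta$. By \eqref{eq:prod},
\begin{equation}\label{eq:fock}
\int\mathcal L_x\mathcal L_y\,dQ_0=e^{txy},\qquad\text{and hence}\qquad\int\mathcal L_\Delta^2\,dQ_0=|\hat\Delta|_t^2.
\end{equation}
For $x\in[-1,1]^k$, let $\mathbb Q_x$ be the law of $k$ independent cells with means $x_1,\dots,x_k$, listed in uniformly random order. \citet{HNW} study such permutation mixtures in general. We need a bound that tends to zero, and we obtain one by keeping most of the means equal to zero.

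\begin{applemma}\label{lem:perm}
Let $t\le2$. If $x$ and $x'$ differ in at most $h$ coordinates and have at least $k/2$ common zero coordinates, then $\TV(\mathbb Q_x,\mathbb Q_{x'})\lesssim h/\sqrt k$.
\end{applemma}

\begin{proof}
Let $I$ be the set of coordinates at which the vectors differ or both vanish. Shuffling within $I$ before the full shuffle changes neither law. It therefore suffices to bound the distances from $\mathbb Q_{x_I}$ and $\mathbb Q_{x'_I}$ to $Q_0^{|I|}$.

The vector $x_I$ has at most $h$ nonzero entries. Let $M$ be the size of the overlap between its support and a random permutation of that support. Then $E\binom Mj\le(h^2/|I|)^j/j!$. By \eqref{eq:fock},
\[
1+\chi^2(\mathbb Q_{x_I},Q_0^{|I|})\le Ee^{2M}=\sum_j(e^2-1)^jE\binom Mj\le e^{13h^2/k}.
\]
The same holds for $x'_I$. Now use $\TV\le\min(1,\sqrt{\chi^2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
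Let $S$ be the set of $J+1$ support points. Fix a small $c\in(0,1/4)$, and put
\[
\epsilon=\frac c{(J+1)^2},\qquad r=\frac{c^2r_0}{16},\qquad\nu=\{1-(J+1)\epsilon\}\delta_0+\epsilon\sum_{y\in S}\delta_y.
\]

\emph{Step 1: independent cell means.} Since $\mathcal L_\nu\ge1/2$, the form $\langle\Delta,\Delta'\rangle_*=\int\mathcal L_\Delta\mathcal L_{\Delta'}/\mathcal L_\nu\,dQ_0$ satisfies $\langle\Delta,\Delta\rangle_*\le2\lambda\|\hat\Delta\|^2$ on $\mathcal V$. Choose a basis $\Delta_1,\dots,\Delta_d$ that is orthonormal for $\|\hat\Delta\|$ and orthogonal for this form. For $\sigma\in\{\pm1\}^d$, let
\[
\nu_\sigma=\nu+\sqrt{r/d}\,\sum_l\sigma_l\Delta_l.
\]
Then $\|\hat\nu_\sigma-\hat\nu\|^2=r$ and $\|\nu_\sigma-\nu\|_1\le\sqrt{Br}\le\epsilon$. So $\nu_\sigma$ is a probability measure with mass at most $2\epsilon$ at each nonzero point. For independent uniform $\sigma$ and $\sigma'$,
\[
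1+\chi^2(E_\sigma Q_{\nu_\sigma}^k,Q_\nu^k)=E\Big(1+\frac rd\sum_l\sigma_l\sigma_l'\langle\Delta_l,\Delta_l\rangle_*\Big)^k\le\cosh^d\Big(\frac{2\lambda kr}d\Big)\le e^{2\lambda^2k^2r^2/d}\le e^{c^4}.
\]

\emph{Step 2: fixed lists of cell means.} Let $\nu'$ be $\nu$ or any $\nu_\sigma$. Let $x(\nu')\in[-1,1]^k$ contain $\lfloor k\nu'\{y\}\rfloor$ copies of each nonzero $y\in S$, with all other entries zero. It has at most $ck$ nonzero entries.

Draw $x'\sim(\nu')^k$, so that $Q_{\nu'}^k=E\mathbb Q_{x'}$. By Markov's inequality, $x'$ has at least $k/2$ zeros with probability at least $1-2c$. Let $M_y$ count the entries of $x'$ equal to $y$, and reorder $x'$ to agree with $x(\nu')$ as often as possible. The vectors then differ in at most $h=\sum_{y\ne0}|M_y-\lfloor k\nu'\{y\}\rfloor|$ coordinates, and
\[
Eh\le(J+1)(\sqrt{2k\epsilon}+1)=\sqrt{2ck}+J+1.
\]
Lemma~\ref{lem:perm} and convexity give $\TV(Q_{\nu'}^k,\mathbb Q_{x(\nu')})\lesssim\sqrt c+J/\sqrt k$.

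\emph{Step 3: the priors.} Under both priors, the means in arm $0$ on the $k$ strata are $x(\nu)$, and both means on any further stratum are zero. The means in arm $1$ are a random permutation of $x(\nu)$ under the first prior. Under the second they are a random permutation of $x(\nu_\sigma)$, with $\sigma$ uniform.

The first prior satisfies $\mathscr H_0$ exactly. Rounding changes each measure by at most $2(J+1)/k$ in $\|\cdot\|_1$. Under the second prior, therefore,
\[
\sqrt\Psi\ge kq\{\sqrt r-4(J+1)/k\}\ge kq\sqrt r/2
\]
for large $k$, because $r_0\ge k^{-3/2}$ and $J\le k^{1/5}$. By Steps 1 and 2, the two laws of the Poisson sample of mean $n_+$ have $\TV\lesssim\sqrt c+k^{-3/10}$. Choose $c$ small and apply Appendix~A.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fam}]
In both cases the support points are $y_l=1-2l/J$ for $0\le l\le J$.

(a) Let $\mathcal V$ be spanned by $\Delta=2^{-J}\sum_l(-1)^l\binom Jl\delta_{y_l}$. Then $\|\Delta\|_1=1$ and $\hat\Delta(\omega)=\{\ii\sin(\omega/J)\}^J$.

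On $[\sqrt J,\sqrt J+1]$ we have $\sin(\omega/J)\ge(\omega/J)\{1-2/(3J)\}$ and $\omega^{2J}e^{-\omega^2}\ge e^{-2}(J/e)^J$. Since $\{1-2/(3J)\}^{2J}\ge1/9$, integration over this interval gives $\|\hat\Delta\|^2\gtrsim(eJ)^{-J}$.

Let $\zeta$ be a standard complex normal variable, so that $|f|_t^2=E|f(\sqrt t\,\zeta)|^2$ and $|\zeta|^2$ is standard exponential. Using $|\sin z|\le|z|e^{|z|^2/6}$ and Stirling's formula, we get
\[
|\hat\Delta|_t^2\le\frac{t^J}{J^{2J}}E\big[|\zeta|^{2J}e^{t|\zeta|^2/(3J)}\big]=\frac{t^JJ!}{J^{2J}}\Big(1-\frac t{3J}\Big)^{-J-1}\lesssim\sqrt J\,t^J(eJ)^{-J}.
\]

(b) For $a\in\{4,8,\dots,4d\}$, put $g_a(\omega)=\sqrt2\,e^{-a^2/2}\sinh(a\omega)$. The Gram matrices of these functions for $\|\cdot\|$ and for $|\cdot|_1$ have entries
\[
e^{-(a-b)^2/4}-e^{-(a+b)^2/4}\qquad\text{and}\qquad e^{-(a-b)^2/2}-e^{-(a+b)^2/2},
\]
respectively. By diagonal dominance, their eigenvalues lie in $[0.9,1.1]$. Since $a^2\le D/16$, the terms of $g_a$ of degree above $D$ have size at most
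\[
\sqrt2\sum_{j>D}a^j/\sqrt{j!}\le\sqrt2\sum_{j>D}(ea^2/j)^{j/2}\le\sqrt2\cdot2^{-D}
\]
in either norm. For $u\in\mathbb R^d$ with Euclidean norm $|u|$, let $f_u$ be the Taylor polynomial of degree $D$ of $\sum_lu_lg_{4l}$. It follows that
\[
\|f_u\|\ge0.9|u|,\qquad|f_u|_1\le1.1|u|,\qquad|f_u|_t\le(1+2/D)^{D/2}|f_u|_1\le3|u|.
\]

Let $\Delta_u$ be the unique measure on $\{y_0,\dots,y_J\}$ such that $\hat\Delta_u$ has $\ii f_u$ as its Taylor polynomial of degree $J$. It depends linearly on $u$. It is real and has total mass zero, because $f_u$ is real and odd. Its moments of order at most $J$ are bounded by $\sqrt{D!}\,|f_u|_1\le1.1n^{1/4}|u|$, since $D^D\le n^{1/2}$.

The mass of $\Delta_u$ at $y_l$ is the integral of the $l$th Lagrange polynomial. The absolute coefficients of that polynomial sum to at most $J^J/\{l!(J-l)!\}\le e^J\binom Jl$. Therefore
\[
\|\Delta_u\|_1\le1.1(2e)^Jn^{1/4}|u|=n^{1/4+o(1)}|u|.
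\]
Finally, $J!=n^{1+o(1)}$. In both $\|\cdot\|$ and $|\cdot|_t$, the remainder $\hat\Delta_u-\ii f_u$ thus has size at most
\[
\|\Delta_u\|_1\sum_{j>J}(2^j/j!)^{1/2}\le n^{-1/4+o(1)}|u|.
\]
Hence $\|\hat\Delta_u\|\ge|u|/2$ and $|\hat\Delta_u|_t\le4|u|$ for large $n$. Take $\mathcal V=\{\Delta_u:u\in\mathbb R^d\}$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
We prove the upper bounds for every model with $\kappa\le K$, using $m=n_-$. We prove the lower bounds for equally likely strata and binary outcomes, using Lemma~\ref{lem:lower} with $k=K$ and $q=1/K$.

(i) Put $D_*=\min\{n/(n-2K),\ell_n\}\ge1$ and $t=n_-/(2K)$. If $t\ge2$, Lemma~\ref{lem:est} with $J\equiv\infty$ gives $\rho\lesssim1/n$.

Otherwise $K\asymp n$ and $1-t^{-2}\ge(n-2K)/n-3n^{-1/3}$. Take $J=\lceil2\ell_n\rceil$ and $\Omega^2=8(J+1)$. Then $J!\ge n$, $e^{2\Omega^2/t}=n^{o(1)}\le K$ and $\Omega^2n^{-1/3}\to0$. Completing the square in $\omega'$ gives
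\[
1\lesssim H^2\lesssim\int_0^\Omega e^{-(1-t^{-2})\omega^2}d\omega\lesssim D_*^{1/2}.
\]
Reject when $\hat\psi>C_1H/n$. By Lemma~\ref{lem:U}(a) and Chebyshev's inequality, for large $C_1$ the error is at most $\alpha/2$ whenever $\psi_\Omega=0$ or $\psi_\Omega\ge2C_1H/n$. By Lemma~\ref{lem:U}(b), the latter holds once $\Psi\ge C_2H/n$ for large $C_2$. Thus $\rho\lesssim D_*^{1/4}/n$.

For the lower bound, let $D=\lfloor D_*/2\rfloor$. If $D<256$, use \eqref{eq:par}. Otherwise $n/(2K)\le1+1/D$, and so $n_+/(2K)\le1+2/D$. Lemma~\ref{lem:fam}(b) then gives $r_0\asymp D^{1/4}/n$ in Lemma~\ref{lem:lower}.

For the other parts, suppose $\beta\triangleq2K/n\ge1$ and $1\le J\le\log n$. Then $(n_\pm/n)^J\to1$. Lemma~\ref{lem:est} with constant degree $J$, together with Lemmas~\ref{lem:lower} and~\ref{lem:fam}(a), gives
\begin{equation}\label{eq:both}
\min\Big\{\frac{\beta^J}{K\sqrt J},\ \frac1{J^4(eJ)^J}\Big\}\lesssim\rho\lesssim\frac{e^{5\sqrt J}\beta^J}K+\frac1{J!}.
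\end{equation}
The lower bound requires its left side to exceed $CK^{-3/2}$, which is the case in each use below.

(ii) Fix $\epsilon\in(0,1)$. Use $J=\lceil(1+\epsilon)\ell_n\rceil$ on the right of \eqref{eq:both} and $J=\lfloor(1-\epsilon)\ell_n\rfloor$ on the left. In each case the first term determines the bound. Then let $\epsilon\to0$.

(iii) With $J=\lceil\ell_n/(1+b)\rceil$, all four terms in \eqref{eq:both} equal $n^{-1/(1+b)+o(1)}$.

(iv) Part (i) covers $K\le n/2$. If $n/2\le K\le n^{1+o(1)}$, then $\beta^J/K\to0$ for each fixed $J$. Hence $\limsup\rho\lesssim1/J!$ for every $J$. Conversely, suppose $K\ge n^{1+\epsilon}$ along a subsequence. A fixed $J\ge1+1/\epsilon$ then gives $\beta^J\ge K$, so the left side of \eqref{eq:both} is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Put $x=\log K$, $m=n_-$ and $C_0=2e^5$. We choose the degree as a function of $t=t(z)$. For $t\ge2$, let $J_t=\infty$. For $t<2$, let $J_t$ be the largest integer $J\ge0$ with $J!\,(C_0/t)^J\le K$. Define $u^2=\sup_{t<2}t^2/J_t!$. For $t<2$,
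\[
V(J_t,t)\le t(C_0/t)^{J_t}\le Kt/J_t!\le Ku^2/t\qquad\text{and}\qquad(J_t!)^{-1/2}\le u/t.
\]
Moreover, $\int t(z)^{-1}dP_Z\le2K/m$. Lemma~\ref{lem:est} therefore gives $\rdim\lesssim1/n+u^2K^2/n^2$.

With $j=J_t+1$, maximality gives $t<C_0jK^{-1/j}$. Hence
\[
-\log u^2\ge\min_{j\ge1}\{2x/j+j\log j-Cj\}\ge(2-o(1))\sqrt{x\log x}.
\]
To check the last step, note that the expression is at least $2\sqrt x\log x-O(1)$ when $j\le\sqrt x/\log x$. For larger $j$, we have $\log j-C\ge(1/2-o(1))\log x$, and the arithmetic--geometric mean inequality applies.

For the lower bound, take $k=K-1$, $J=\lceil2\sqrt{x/\log x}\,\rceil$, $t=K^{-1/J}$ and $q=2t/n_+$. Then $kq\le2t\to0$. Lemma~\ref{lem:fam}(a) gives $r_0\asymp J^{-4}(eJ)^{-J}=K^{-o(1)}$. By Lemma~\ref{lem:lower},
\[
\rdim\gtrsim\frac{K^2}{n^2}K^{-2/J}J^{-4}(eJ)^{-J}=\frac{K^2}{n^2}\exp\{-(2+o(1))\sqrt{x\log x}\}.
\]
Combine this with \eqref{eq:par}.
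\end{proof}

When the stratum probabilities are unknown, we cannot divide by $t$. The next lemma supplies weights that depend only on the observed cell count.

\begin{applemma}\label{lem:h}
For integers $j,L\ge1$, there is a function $h_j$ on $\{0,1,\dots\}$ that equals one on $\{0,\dots,j-1\}$ and has the following property. For every $t>0$ and $N\sim\mathrm{Poisson}(t)$,
\[
|Eh_j(N)|\le\frac{C^j}{Lt}\qquad\text{and}\qquad Eh_j(N)^2\le C^{j+L}e^{-t/2}.
\]
\end{applemma}

\begin{proof}
Put $M=\lceil L/j\rceil$ and $R=8jM$, so that $8L\le R\le8(L+j)$. Define a polynomial $g$ of degree $M-1$ by $g(R\sin^2\phi)=\sin^2(M\phi)/(M\sin\phi)^2$. Then $g(0)=1$, and $0\le g(t)\le\min\{1,R/(M^2t)\}$ on $(0,R]$.

By Bernstein's growth inequality, a polynomial of degree at most $M$ that is bounded by one on $[-1,1]$ is bounded by $(2|y|+1)^M$ at each complex $y$. Thus $|g(z)|\le(3+4|z|/R)^M\le e^{2M|z|/R}$ for $|z|\ge R$. The polynomial $F=1-(1-g)^j$ therefore satisfies
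\[
0\le F(t)\le jg(t)\le\frac{8j^3}{Lt}\quad(0<t\le R),\qquad|F(z)|\le2^je^{|z|/4}\quad(|z|\ge R).
\]

Let $\Phi=T_{j-1}F$ and $h_j(N)=\Phi^{(N)}(0)$. Since $\Phi(t)=e^t+O(t^j)$ near zero, $h_j(N)=1$ for $N<j$. Also $Eh_j(N)=e^{-t}\Phi(t)$. For $t\le R$, the first claim follows from $T_{j-1}(t)\le e^t$. For $t>R$, the bound $T_{j-1}(t)\le2^je^{t/2}$ gives $|Eh_j(N)|\le4^je^{-t/4}\lesssim4^j/(Lt)$.

The degree of $\Phi$ is less than $jM$, so $h_j(N)=0$ for $N\ge jM$. For smaller $N$, Cauchy's estimate on $|z|=R$ gives $|h_j(N)|\le N!R^{-N}2^je^{5R/4}\le2^je^{5R/4}$. The second claim follows because $\Pr(N<jM)\le2^{jM}E2^{-N}=2^{jM}e^{-t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unk}]
\emph{Upper bound.} Split a Poisson sample of mean $n_-$ into two independent samples of mean $m=n_-/2$. Let $\hat p_w$ be the count of stratum $w$ in the first sample, divided by $m$.

In the second sample, the cell $(a,w)$ has $N\sim\mathrm{Poisson}(t)$ observations, with $t\ge\delta mp_w$. Write $\theta=\theta(a,w)$. Let $U_j$ be the average of all products of $j$ distinct $X_i$ in this cell, with $U_j=0$ if $N<j$. Define
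\[
\tilde G_{aw}(\omega)=1+\sum_{j\ge1}\frac{(\ii\omega)^j}{j!}\{1-h_j(N)\}U_j.
\]
We have $E[\{1-h_j(N)\}U_j]=\theta^j\{1-Eh_j(N)\}$ and $|U_j|\le1$. Given $N\ge j$, the variance of $U_j$ is at most $j/N$ times that of its kernel \citep{Hoeffding}. Hence $E(U_j-\theta^j)^2\le E\{2j/(N+1)\}\le4j/(1+t)$. Now use Lemma~\ref{lem:h}, Minkowski's inequality and the convergence of $\sum_jC^j/\sqrt{j!}$. This gives
\[
\|E\tilde G_{aw}-e^{\ii\omega\theta}\|\lesssim\frac1{Lt},\qquad E\|\tilde G_{aw}-e^{\ii\omega\theta}\|^2\lesssim\frac1{1+t}+C^Le^{-t/2}.
\]

Let $\hat\xi=\sum_w\hat p_w(\tilde G_{1w}-\tilde G_{0w})$. Its bias has norm $O(K/(nL))$. Since $\Var\hat p_w=p_w/m$ and $E\hat p_w^2\lesssim p_w(1+t)/m$,
\[
E\|\hat p_w\tilde G_{aw}-p_we^{\ii\omega\theta}\|^2\lesssim\frac{p_w}m+\frac{C^Lt(1+t)e^{-t/2}}{m^2}\lesssim\frac{p_w}n+\frac{C^L}{n^2}.
\]
The strata are independent, so $E\|\hat\xi-E\hat\xi\|^2\lesssim1/n+KC^L/n^2$. Choose $L\asymp\log n$ with $C^L\le n^{1/4}$. Then $KC^L/n^2\lesssim K/(n^{3/2}\log n)\le1/n+K^2/(n\log n)^2$, as required.

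\emph{Lower bound.} By \eqref{eq:par}, we may assume $K\ge\sqrt n$. Put $L=\lceil2\log n\rceil$ and $k=\min\{K-4,\lfloor cnL\rfloor\}$, for a small $c\in(0,1)$. For $-L<l\le L$, let
\[
u_l=1+L^2\sin^2\{\pi l/(2L)\}\ge1+l^2.
\]
Draw $l$ with probability proportional to $u_l^{-2}$, and set $t=u_l/(100L)$. The normalizing sum lies in $[1,2]$, and
\begin{equation}\label{eq:mom}
\begin{gathered}
t\le L/50,\qquad Et\le1/L,\qquad Et^2\le1/L,\\
E(-1)^lt\ge1/(600L),\qquad E(-1)^lt^j=0\quad(2\le j\le L+1).
\end{gathered}
\end{equation}
The first line is immediate. For the second, $u_l$ increases with $|l|$ and $u_1\ge3$, so $\sum_l(-1)^l/u_l\ge1-2/u_1\ge1/3$. Also, $u_l^{j-2}$ is a trigonometric polynomial in $\pi l/L$ of degree less than $L$, and is therefore orthogonal to $(-1)^l$.

We assign weights $t_w$ to the strata and take $p_w$ proportional to $t_w$. Outcomes are binary, and each of the two cells of stratum $w$ receives $\mathrm{Poisson}(t_w)$ observations. For $w\le k$, draw $(l_w,t_w)$ independently as above, and set $\theta(0,w)=0$. Call $w$ \emph{active} if $l_w$ is odd under the first prior, or if $l_w$ is even under the second. Let $\theta(1,w)$ be an independent fair sign on active strata, and zero otherwise.

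Put $S_\pm=\sum_{w\le k}t_w1\{\theta(1,w)=\pm1\}$, and let $s_0\le k/L$ be their common mean under the first prior. Under either prior, $\Var S_\pm\le k/L$. Add four more strata:
\begin{itemize}
\item two with $(\theta(1,w),\theta(0,w))=(\pm1,0)$ and weight $n$;
\item two with $(\theta(1,w),\theta(0,w))=(0,\pm1)$, whose weights are $n+S_\pm$ under the first prior and $n+s_0$ under the second.
\end{itemize}
The data form a Poisson sample of mean at least $8n$, and the first prior satisfies $\mathscr H_0$ exactly.

Under the second prior, $ES_+-s_0\ge k/(1200L)$ by \eqref{eq:mom}. As $k/L\to\infty$, Chebyshev's inequality shows that, with probability tending to one, $S_+-s_0\ge k/(2400L)$ and the total weight is at most $8n$. The laws of $\theta(1,W)$ and $\theta(0,W)$ are supported on $\{-1,0,1\}$, where the Gaussian kernel matrix is positive definite. On this event, therefore,
\[
\Psi\gtrsim\frac{k^2}{n^2L^2}\asymp\min\Big\{1,\frac{K^2}{(n\log n)^2}\Big\}.
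\]

It remains to compare the two laws of the data. Poisson laws with means $a$ and $b$ satisfy $\TV\le|\sqrt a-\sqrt b|$. Replacing the weights $n+S_\pm$ by $n+s_0$ in the first prior thus changes the law of the data by $O(\sqrt{k/(Ln)})=O(\sqrt c)$. After this replacement, both laws are products over strata, and they agree on the last four.

Consider a stratum $w\le k$, whose total count is $N\sim\mathrm{Poisson}(2t)$. Given $N$, the law of its observations depends on $l$ only through whether the stratum is active. For $N\le1$ it does not depend on $l$ at all. The distance between the two laws for this stratum is therefore at most
\[
\sum_{N\ge2}\Big|E(-1)^le^{-2t}\frac{(2t)^N}{N!}\Big|\le\sum_{j\ge L+2}\frac{E(4t)^j}{j!}\le\sum_{j\ge L+2}\Big(\frac{4e}{50}\Big)^j\le e^{-L},
\]
where we expanded $e^{-2t}$ and used \eqref{eq:mom}. Since $ke^{-L}\to0$, the total distance is $O(\sqrt c)+o(1)$. Choose $c$ small and apply Appendix~A.
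\end{proof}

\end{document}
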